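# A CUBE-ROOT LOWER BOUND FOR RANDOMIZED AND PARALLEL METHODS WITH BACKWARD STABLE NESTEROV-TODD STEPS, AND A MATCHING ALGORITHM FOR SUMS OF NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many successive Newton systems are needed for optimization over $N$ second-order cones of unrestricted dimension. An algorithm may be randomized, and in each round it may solve $q$ systems with arbitrary Nesterov-Todd scalings and right-hand sides. It sees the constraint matrix only through these systems and matrix-vector products, which are answered with a worst-case relative backward error $\delta>0$. We prove that $\Omega(N^{1/3}/\log(qN/\delta))$ rounds are necessary, even to estimate the minimum of a sum of $N$ Euclidean norms within a factor of two. For sums of norms the exponent is optimal, also at high accuracy. With $q=N$, and $\delta$ inverse polynomial in $N$, $1/\epsilon$ and the condition number, a deterministic algorithm finds a dual solution of relative accuracy $\epsilon$ in $O(N^{1/3}\log^3(N/\epsilon))$ rounds.

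**Keywords:** Second-order Cone Optimization, Nesterov-Todd Step, Oracle Lower Bound, Parallel Complexity, Sum of Norms.

**MSC:** 90C51, 90C60.

## 1. INTRODUCTION

Let $\mathcal K\subseteq\mathbf R^n$ be a product of $N$ second-order cones. A vector $x=(x^1;\ldots;x^N)$ with blocks $x^j=(x^j_1;\bar x^j)$ lies in $\mathcal K$ when $x^j_1\ge\|\bar x^j\|$ for every $j$. Second-order cone optimization (SOCO) deals with the pair

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad (P)$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\},\qquad (D)$$

where $A\in\mathbf R^{m\times n}$ has rank $m$.

The standard iteration bounds of interior-point methods (IPMs) for this pair depend on $N$ but not on the dimensions of the cones. Feasible IPMs with Nesterov-Todd (NT) steps need $O(\sqrt N)$ iterations per digit of accuracy [12]. Zangiabadi et al. [19] carried the full-step infeasible IPM of Roos [14] over to SOCO. Kheirfam [9] changed its feasibility direction and obtained the bound

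$$35N\log\frac{\max\{2N\xi^2,\|r_b^0\|_F,\|r_c^0\|_F\}}{\epsilon},\tag{1}$$

where $\xi$ bounds the eigenvalues of $x^*+s^*$ for an optimal pair and $r_b^0,r_c^0$ are the initial residuals. We ask how far such a dimension-free bound can be lowered if the direction, the scaling and the barrier update are all free, and if randomization and parallel trial steps are allowed as well.

Classical lower bounds for IPMs restrict the method. Todd and Ye [15] proved a bound of order $n^{1/3}$ for a family of long-step algorithms, and Allamigeon et al. [1] treated trajectories that stay in a neighborhood of the central path. Bounds for all algorithms are known for matrix-vector products [6, 7] and for local oracles [3], but these models do not include the solution of a reweighted linear system. As for upper bounds, Christiano et al. [5], Chin et al. [4] and Carmon et al. [3] showed that about $N^{1/3}$ linear systems suffice for several flow and regression problems, including sums of norms [4]. Their bounds are polynomial in $1/\epsilon$. For sums of norms at high accuracy, the best published dimension-free bound known to us is of order $\sqrt N$ per digit [12, 18].

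In this paper we count rounds of Newton systems solved with backward error $\delta$, and prove two results.

- Every randomized algorithm with $q$ queries per round needs $\Omega(N^{1/3}/\log(qN/\delta))$ rounds (Theorem 3.4). The hard problems are sums of norms whose dimension is polynomial in $qN/\delta$. On them, (1) is $O(N\log N)$ for $\epsilon=1/N$.
- For sums of norms and polynomially small $\delta$, $O(N^{1/3}\log^3(N/\epsilon))$ rounds suffice for a dual solution of relative accuracy $\epsilon$ (Theorem 4.5). Each round uses at most one scaling and $N$ right-hand sides.

The lower bound starts from the tridiagonal chain of first-order complexity theory [11], hidden by random vectors as in [10, 17]. One well-scaled linear system would pass through such a chain at once. We prevent this by placing each link in a randomly chosen cone. The algorithm is an inertial proximal method [2, 8], analyzed with a standard Lyapunov function [16]. Its new ingredient is a bound on the total work of all the warm-started dual subproblems. The exponent $1/3$ then comes from balancing two kinds of steps, as in [5].

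Section 2 defines the model. Section 3 proves the lower bound, and Section 4 presents and analyzes the algorithm. Section 5 discusses the scope of the results.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-one vector, and $e$ for the vector with blocks $e^j=(1;0)$. For $w\in\operatorname{int}\mathcal K$, the quadratic representation $P(w)$ is positive definite and block diagonal, with blocks

$$P(w^j)=2w^j(w^j)^T-\det(w^j)\operatorname{diag}(1,-I),\qquad \det(w^j)=(w_1^j)^2-\|\bar w^j\|^2.\tag{2}$$

A *Newton system* is specified by any $w\in\operatorname{int}\mathcal K$ and any $r_b,r_c,r_g$, and reads

$$A\Delta x=r_b,\qquad A^T\Delta y+\Delta s=r_c,\qquad \Delta x+P(w)\Delta s=r_g.\tag{3}$$

If $w$ is the NT-scaling point of $x$ and $s$, then the feasibility step of [9] has the form (3) with $r_g=-\theta x$, and the centering step has this form with $r_g=\mu s^{-1}-x$.

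**Definition 2.1.** A *query* is a system (3), a product $Ax$, or a product $A^Ty$. A *$\delta$-answer* is an exact answer to the query with $A$ replaced by some $A'$ satisfying $\|A'-A\|\le\delta\|A\|$. The matrix $A'$ may differ from query to query. A *solver* is any rule that returns $\delta$-answers; it may depend on the problem and on the queries received so far.

This is the usual normwise backward error [13].

**Definition 2.2.** An *algorithm of width $q$* is given $\mathcal K$, $b$ and $c$. In each *round* it submits at most $q$ queries and then receives their answers. Between rounds it may use randomness and unlimited computation. Its guarantee must hold for every solver.

A *sum-of-norms problem* is a pair $(P)$, $(D)$ with $c=e$, $b\ne0$ and $Ax=\sum_jB_j\bar x^j$. Its optimal value is

$$\mathrm{opt}=\min\Big\{\sum_j\|\bar x^j\|:\ \sum_jB_j\bar x^j=b\Big\}=\max\big\{b^Ty:\ \|B_j^Ty\|\le1,\ 1\le j\le N\big\}.$$

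We denote by $\chi$ the ratio of the largest to the smallest singular value of $A$.

## 3. THE LOWER BOUND

Fix $N\ge64$, $q\ge1$ and $0<\delta<1$, and let

$$T=\lfloor N^{1/3}/4\rfloor,\qquad t=\lceil\log_2(40qN/\delta)\rceil,\qquad m=\lceil 4\cdot10^4qN^2/\delta^2\rceil.\tag{4}$$

### 3.1. *The Hard Problems*

Every cone has dimension $2m+1$, so each $\bar x^j$ consists of two vectors of $\mathbf R^m$. We call these $2N$ vectors the *pieces* of $x$. A vector of $\mathbf R^m$ is its own piece.

Let $b=h_0$ be a fixed unit vector. Given orthonormal vectors $h_0,\ldots,h_T$, labels $j_1,\ldots,j_T\in\{1,\ldots,N\}$ and a bit $\tau\in\{0,1\}$, put

$$a_k=h_{k-1}-h_k\quad(1\le k<T),\qquad a_T=h_{T-1}-\tau h_T,$$

and define a sum-of-norms problem by

$$B_j^Ty=\Big(\frac{y}{\sqrt N};\ \sum_{k:\,j_k=j}h_k\,a_k^Ty\Big).\tag{5}$$

We call the term $h_ka_k^T$ the *$k$-th link*.

**Lemma 3.1.** *One has $I\preceq AA^T\preceq5I$. If $\tau=0$ then $\mathrm{opt}\le T$, and if $\tau=1$ then $\mathrm{opt}>5T$.*

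*Proof.* By orthonormality,

$$\|B_j^Ty\|^2=\frac{\|y\|^2}{N}+\sum_{k:\,j_k=j}(a_k^Ty)^2.$$

Summing over $j$ and using $\sum_k(a_k^Ty)^2\le4\|y\|^2$ gives the first claim. If $\tau=0$, then $b=\sum_ka_k$, and every feasible $y$ has $a_k^Ty\le1$. If $\tau=1$, then $y=\sqrt{N/(T+1)}\sum_{k=0}^Th_k$ is feasible. Its value is at least $\sqrt{N/(2T)}\ge\sqrt{32}\,T$. □

Every feasible $y$ has $\|y\|\le\sqrt N$, so $\mathrm{opt}\le\sqrt N$. Hence one may take $\xi=4\sqrt N$ in (1).

We now draw the problem at random. Let the bit $\tau$, the labels $j_k$ and unit vectors $\eta_1,\ldots,\eta_T\in\mathbf R^m$ be independent and uniformly distributed. Let $h_k$ be the normalized projection of $\eta_k$ onto $\{h_0,\ldots,h_{k-1}\}^\perp$.

### 3.2. *The Simulated Answers*

Consider an algorithm of width $q$ that uses $R$ rounds, where $Rt<T$. We describe a simulated run. It maintains a subspace $W\subseteq\mathbf R^m$, initially spanned by $\tilde h_0=b$. Round $r$ has three stages.

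1. Add to $W$ the pieces of all vectors that specify the queries of this round, including the scaling points.
2. For $k=(r-1)t+1,\ldots,rt$ in turn, let $\tilde h_k$ be the normalized projection of $\eta_k$ onto $W^\perp$, and add it to $W$.
3. Answer all queries exactly for the matrix $\tilde A_r$, which is given by (5) with $\tilde h$ in place of $h$ and with only the links $k\le rt$.

After the last round, define the remaining $\tilde h_k$ as in stage 2. Let $\tilde A$ be the matrix built from $\tilde h$ with all $T$ links. Throughout,

$$\dim W\le1+T+(6N+1)qR\le9NqT<m,$$

so the projections are almost surely nonzero. Since $Rt<T$, the simulated answers are independent of $\tau$.

**Lemma 3.2.** *With probability at least $19/20$, one has $\|A-\tilde A\|\le\delta/2$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $W$ at the moment when $\eta_k$ is used. Then $\|\tilde h_k-\eta_k\|\le\sqrt2\|\Pi\eta_k\|$. Since $\Pi$ is independent of $\eta_k$, we have $\mathbb E\|\Pi\eta_k\|^2\le9NqT/m$. The same estimate applies to $h_k$. Comparing the links one at a time gives

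$$\mathbb E\|A-\tilde A\|\le(2+\sqrt2)\sum_k\mathbb E\|h_k-\tilde h_k\|\le10T\sqrt{9NqT/m}\le4N\sqrt{q/m}\le\frac{\delta}{50}.$$

Markov's inequality finishes the proof. □

The next lemma shows that a scaling is unlikely to carry the solution through $t$ links whose labels are still unknown.

**Lemma 3.3.** *With probability at least $19/20$, every simulated answer is exact for some matrix within distance $\delta/2$ of $\tilde A$.*

*Proof.* Fix a round $r$, and put $k_0=(r-1)t$, $k_1=rt$ and $E=\tilde A-\tilde A_r$. Let $W'$ and $W''$ be the subspace $W$ after stages 1 and 2, respectively. The matrix $E$ involves only the vectors $\tilde h_k$ with $k\ge k_1$, and these are orthogonal to $W'$. Hence the answers to products are exact for $\tilde A$.

Consider a system (3) with simulated answer $(\Delta x,\Delta y,\Delta s)$. The maps $\tilde A_r$, $\tilde A_r^T$ and $P(w)$ preserve the property of having all pieces in $W''$. Thus the invertible matrix $\tilde A_rP(w)\tilde A_r^T$ maps $W''$ onto itself, and all pieces of the answer lie in $W''$. Put $y_k=\tilde h_k^T\Delta y$. Since $\tilde h_k\perp W''$ for $k>k_1$, we get

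$$E\Delta x=0,\qquad \|E^T\Delta y\|=|y_{k_1}|.\tag{6}$$

Let $d_j=\det(w^j)$ and $\bar d=\frac1N\sum_jd_j$. For $k_0<k\le k_1$, each block of $\tilde A_r^T\tilde h_k$ has first entry zero and pieces orthogonal to $W'$. So its $j$-th block is orthogonal to $w^j$, $r_c^j$ and $r_g^j$, and by (2) the matrix $P(w^j)$ multiplies this block by $d_j$. Moreover $\tilde h_k^Tr_b=0$. Multiplying the equation

$$\tilde A_r\big(r_g-P(w)r_c+P(w)\tilde A_r^T\Delta y\big)=r_b$$

by $\tilde h_k^T$ therefore yields

$$\bar d\,y_k+d_{j_k}(y_k-y_{k-1})+d_{j_{k+1}}(y_k-y_{k+1})=0,$$

where the last term is absent for $k=k_1$. By backward induction, $y_k=\gamma_ky_{k-1}$ with $0<\gamma_k\le d_{j_k}/(\bar d+d_{j_k})$. Consequently

$$|y_{k_1}|\le Z\|\Delta y\|,\qquad Z:=\prod_{k=k_0+1}^{k_1}\frac{d_{j_k}}{\bar d+d_{j_k}}.\tag{7}$$

Let $\Pi$ be the orthogonal projector onto the span of $\Delta y$, and let $A'=\tilde A-\Pi E$. By (6) and (7),

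$$A'\Delta x=\tilde A_r\Delta x,\qquad (A')^T\Delta y=\tilde A_r^T\Delta y,\qquad \|A'-\tilde A\|\le Z.$$

The labels in (7) are independent of each other and of the query. The function $d\mapsto d/(\bar d+d)$ is concave, so given the query each factor of $Z$ has mean at most $1/2$. Hence

$$\Pr[Z>\delta/2]\le 2^{1-t}/\delta\le\frac1{20qN}.$$

There are at most $qN$ queries in all, and the lemma follows. □

### 3.3. *The Number of Rounds*

**Theorem 3.4.** *Let $N\ge64$, $q\ge1$ and $0<\delta<1$, and let $T$ and $m$ be as in (4). Suppose that a randomized algorithm of width $q$ distinguishes $\mathrm{opt}\le T$ from $\mathrm{opt}>5T$ within $R$ rounds, with probability at least $2/3$, for every problem (5) and every solver that returns $\delta$-answers. Then*

$$R\ \ge\ \frac{\lfloor N^{1/3}/4\rfloor}{\lceil\log_2(40qN/\delta)\rceil}.$$

*Proof.* Suppose that $Rt<T$. Each choice of $\tau$, the labels and the vectors $\eta_k$ determines a problem. It also determines a solver, which returns the simulated answer whenever that is a $\delta$-answer, and the exact answer otherwise.

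Since $\|A\|\ge1$, Lemmas 3.2 and 3.3 show that the actual run equals the simulated run with probability at least $9/10$. The output of the simulated run is independent of $\tau$. By Lemma 3.1, the algorithm is therefore correct with average probability at most $1/2+1/10<2/3$, a contradiction. □

**Corollary 3.5.** *The same bound holds for each of the following tasks:*

(*i*) *estimating $\mathrm{opt}$ within a factor of two;*

(*ii*) *finding a dual feasible $y$ with $b^Ty\ge\mathrm{opt}/2$;*

(*iii*) *meeting the stopping rule of [9] with $\epsilon\le1/N$, that is, finding $x,s\in\mathcal K$ and $y$ with $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\le\epsilon$.*

*Proof.* The first two tasks distinguish the two cases directly. For the third, put $r_b=b-Ax$ and $r_c=e-A^Ty-s$. From $s\in\mathcal K$ we get $\|B_j^Ty\|\le1+2\epsilon$. Hence $b^Ty\le2\,\mathrm{opt}$ and $\|y\|\le2\sqrt N$. For a dual optimal $y^*$ we have $e^Tx\ge x^TA^Ty^*\ge\mathrm{opt}-\epsilon\sqrt N$. Using $\|x\|\le2e^Tx$, we obtain

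$$b^Ty=e^Tx-x^Ts-x^Tr_c+r_b^Ty\ge(1-2\epsilon)\,\mathrm{opt}-4\epsilon\sqrt N\ge\tfrac{31}{32}\,\mathrm{opt}-\tfrac12.$$

So $b^Ty\le2T$ if $\tau=0$, and $b^Ty>4T$ if $\tau=1$. □

## 4. A MATCHING ALGORITHM FOR SUMS OF NORMS

We now consider an arbitrary sum-of-norms problem with $N\ge2$, and an accuracy $0<\epsilon\le1/2$. All implied constants are absolute. Sections 4.1–4.3 specify how accurately each quantity must be computed, and Section 4.4 shows that $\delta$-answers provide this accuracy.

### 4.1. *The Regularized Problem*

For $\lambda\in\mathbf R^N$ with $\lambda>0$, define

$$\sigma_j(y)=\tfrac12\big(1-\|B_j^Ty\|^2\big),\qquad H(\lambda)=\sum_j\lambda_jB_jB_j^T,$$

$$U(\lambda)=\max_y\{b^Ty+\lambda^T\sigma(y)\}=\tfrac12\mathbf 1^T\lambda+\tfrac12b^TH(\lambda)^{-1}b.$$

The function $U$ is convex, and $U(\lambda)\ge\mathrm{opt}$. We call $y$ *$\mu$-centered* if there is a *witness* $\lambda>0$ with

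$$\lambda_j\sigma_j(y)\ge16\mu\quad(1\le j\le N),\qquad U(\lambda)-b^Ty\le420N\mu.\tag{8}$$

Such a $y$ is feasible and within $420N\mu$ of optimal. The witness is used only in the analysis.

Let $\beta=(b^T(AA^T)^{-1}b)^{1/2}$. The dual feasible set lies between the ellipsoids $\|A^Ty\|\le1$ and $\|A^Ty\|\le\sqrt N$, so $\beta\le\mathrm{opt}\le\sqrt N\beta$. For $\mu^0\in[\beta,2\beta]$, the point $y=0$ is $\mu^0$-centered with witness $32\mu^0\mathbf 1$.

A main iteration starts from a $\mu$-centered point $y_0$ with witness $\lambda^\circ$, where $\epsilon\beta/(840N)\le\mu\le2\beta$. It chooses weights $\omega_j>0$ such that the functions $u_j(y)=\omega_j\sigma_j(y)/\mu$ satisfy

$$\tfrac12\le u_j(y_0)\le1.\tag{9}$$

Put $\Lambda=8000N$, $\kappa=4\log\Lambda$, $\mathcal C=[1,\Lambda]^N$ and

$$\rho(a)=\frac{a\log a-a+1}{\kappa}-50\log_2a.$$

The first term vanishes at $1$ and has derivative in $[0,1/4]$ on $[1,\Lambda]$. Also $50\log_2a\le a/4+340$. Hence, for arguments in $[1,\Lambda]$,

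$$-\frac a4-340\le\rho(a)\le\frac a4,\qquad -50\le\rho(2a)-\rho(a)\le\frac a4-50,\qquad \rho''(a)\ge\frac1{\kappa a}.\tag{10}$$

For $\ell\in\mathcal C$, write $\rho(\ell)=\sum_j\rho(\ell_j)$, and let $\omega\ell$ be the componentwise product. Define

$$F(y,\ell)=-\frac{b^Ty}{\mu}-\ell^Tu(y)-\rho(\ell),\qquad f(y)=\max_{\ell\in\mathcal C}F(y,\ell).$$

Then $\min_yF(y,\ell)=-U(\omega\ell)/\mu-\rho(\ell)$.

We use the inner product $\langle y,y'\rangle=y^TH(\omega)y'/(2\mu)$ and its norm $|\cdot|$. The function $F(y,\ell)-|y|^2$ is convex in $y$ and concave in $\ell$. Thus $F$ has a saddle point $(\hat y,\hat\ell)$ with value $f^*=\min f$, and $f(y)-f^*\ge|y-\hat y|^2$.

**Lemma 4.1.** *One has $f(y_0)-f^*\le970N$. If $f(\tilde y)\le f^*+1$, then $(y_0+\tilde y)/2$ is $\frac34\mu$-centered.*

*Proof.* Let $\ell^\circ_j=\lambda^\circ_j/\omega_j$. Since $(\lambda^\circ)^T\sigma(y_0)\le U(\lambda^\circ)-b^Ty_0$, conditions (8) and (9) give $\ell_j^\circ\ge16$ and $\mathbf 1^T\ell^\circ\le840N$. So $\ell^\circ\in\mathcal C$, and

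$$f^*\ge-U(\lambda^\circ)/\mu-\rho(\ell^\circ)\ge-b^Ty_0/\mu-630N.$$

By (9) and (10), it follows that

$$F(y_0,\ell)\le f^*+970N-\tfrac14\mathbf 1^T\ell\qquad(\ell\in\mathcal C).$$

This proves the first claim. Since $F(y_0,\hat\ell)\ge f^*$, it also gives $\mathbf 1^T\hat\ell\le3880N<\Lambda/2$.

Put $\tilde u=u(\tilde y)$. For all $\ell\in\mathcal C$ we have $F(\tilde y,\ell)\le f^*+1\le F(\tilde y,\hat\ell)+1$, that is,

$$(\hat\ell-\ell)^T\tilde u\le1+\rho(\ell)-\rho(\hat\ell).$$

Apply this first with one entry of $\hat\ell$ doubled, and then with all entries $\hat\ell_j\ge2$ halved. By (10),

$$\tilde u_j\ge\frac{49}{\hat\ell_j}-\frac14,\qquad \sum_{j:\,\hat\ell_j\ge2}\hat\ell_j\tilde u_j\le2+100N.\tag{11}$$

Let $S=\sum_j\max\{\tilde u_j,0\}$ and $\gamma=(U(\omega\hat\ell)-b^T\tilde y)/\mu$. The inequality $F(\tilde y,\hat\ell)\le f^*+1$ says that $\gamma\le\hat\ell^T\tilde u+1$. Hence $\gamma\le103N+2S$. On the other hand, $b^Ty_0\le U(\omega\hat\ell)$, so

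$$16S-210N\le(\ell^\circ)^T\tilde u\le\frac{U(\lambda^\circ)-b^T\tilde y}{\mu}\le420N+\gamma.$$

Eliminating $S$ gives $7\gamma\le1454N$, and thus $\gamma\le210N$.

Now take $y^+=(y_0+\tilde y)/2$ and $\lambda^+=(\lambda^\circ+\omega\hat\ell)/2$. Convexity of $U$ gives $U(\lambda^+)-b^Ty^+\le315N\mu$. Concavity of $u_j$, together with (9) and (11), gives $u_j(y^+)\ge24/\hat\ell_j$, and hence $\lambda_j^+\sigma_j(y^+)\ge12\mu$. This is (8) for $\frac34\mu$. □

We also need some crude bounds. Since $\sigma_j\le1/2$, conditions (8) and (9) imply

$$\mu\le\omega_j\le\lambda_j^\circ\le2U(\lambda^\circ)\le2\sqrt N\beta+840N\mu.\tag{12}$$

Moreover $|y_0|^2\le\mathbf 1^T\omega/(2\mu)$, and $b^Ty\le\sqrt2\beta|y|$ for all $y$. Therefore the following quantities are at most $(N/\epsilon)^{O(1)}$: the numbers $\omega_j/\mu$, $1/\sigma_j(y_0)$, $|y_0|$, $|\hat y|$, $f(y_0)$ and $U(\omega)/\mu$, and the Lipschitz constant of $f$ on the ball $|y-\hat y|\le100\sqrt N$.

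### 4.2. *The Proximal Step*

Let $\alpha=N^{-1/3}$ and $M=(1+2\alpha)/(2\alpha^2)$, so that $M=\Theta(N^{2/3})$. For a center $z\in\mathbf R^m$, put

$$\Psi_z(\ell)=\min_y\{F(y,\ell)+M|y-z|^2\}.$$

The function $\Psi_z+\rho$ is concave. With $H_\ell=H(\omega(\ell+M\mathbf 1))/\mu$, the minimizer is

$$y_z(\ell)=H_\ell^{-1}\big(b+MH(\omega)z\big)/\mu.$$

Fix $\ell$. Let $u=u(y_z(\ell))$, and let $G$ be the matrix with columns $\omega_jB_jB_j^Ty_z(\ell)/\mu$. Define a box and a model function by

$$\mathcal B=\{d:\ \ell+d\in\mathcal C,\ |d_j|\le(\ell_j+M)/2\text{ for all }j\},$$

$$\psi(d)=-u^Td-d^TG^TH_\ell^{-1}Gd-\rho(\ell+d)+\rho(\ell).$$

**Lemma 4.2.** *Let $\Gamma=\max_{\mathcal C}\Psi_z-\Psi_z(\ell)$ and $\Gamma_0=M/(12\kappa)$. Then $\psi(d)\le\Psi_z(\ell+d)-\Psi_z(\ell)$ for $d\in\mathcal B$, and*

$$3\max_{\mathcal B}\psi\ge\max\Big\{\min\{\Gamma,\Gamma_0\},\ \frac{M\Gamma}{2\Lambda}\Big\}.$$

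*Proof.* Minimizing a quadratic function of $y$ gives the identity

$$\Psi_z(\ell+d)-\Psi_z(\ell)=-u^Td-\tfrac12d^TG^TH_{\ell+d}^{-1}Gd-\rho(\ell+d)+\rho(\ell).$$

For $d\in\mathcal B$ we have $\frac12H_\ell\preceq H_{\ell+d}\preceq\frac32H_\ell$. Together with the convexity of $\rho$, this yields

$$\psi(d)\le\Psi_z(\ell+d)-\Psi_z(\ell)\le3\psi(d/3).$$

It remains to bound the largest increase of $\Psi_z$ over $\mathcal B$ from below. Let $\ell+d^*$ maximize $\Psi_z$ on $\mathcal C$. The step $Md^*/(2\Lambda)$ lies in $\mathcal B$ and gains at least $M\Gamma/(2\Lambda)$, by concavity. If $d^*\in\mathcal B$, the gain $\Gamma$ is available.

Otherwise let $d$ be the last point of the segment $[0,d^*]$ in $\mathcal B$. Then $|d_j|=(\ell_j+M)/2$ for some $j$. The function $\varphi(a)=\Psi_z(\ell+ad)$ has $\varphi'(1)\ge0$. By (10), on $[0,1]$,

$$-\varphi''\ge\frac{(\ell_j+M)^2/4}{\frac32\kappa(\ell_j+M)}\ge\frac M{6\kappa}.$$

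Hence $\varphi(1)-\varphi(0)\ge\Gamma_0$. □

Let $\zeta=(\epsilon/N)^{C_0}$, where $C_0$ is a sufficiently large constant. The procedure $\mathrm{Prox}(z,\ell)$ repeats the following *pass*. It computes a continuous function $\tilde\psi$ that is within $\zeta$ of $\psi$ on $\mathcal B$. If $\max_{\mathcal B}\tilde\psi\ge3\zeta$, it adds a maximizer to $\ell$. Otherwise it stops, and returns $\ell$ and a vector $y$ with $|y-y_z(\ell)|\le\zeta$.

**Lemma 4.3.** *Let $|z-\hat y|^2\le3000N$. Suppose that a call of $\mathrm{Prox}$ starts with gap $\Gamma$ and increases $\Psi_z$ by $J$ in total. Then its number of passes is bounded both by*

$$O\Big(\frac{\kappa J}{M}+\log\frac N\epsilon\Big)\qquad\text{and by}\qquad O\Big(\frac\Lambda M\log\Big(2+\frac\Gamma\zeta\Big)\Big).$$

*With $g=2M(z-y)$, its output $(y,\ell)$ satisfies, for all $y'$,*

$$F(y',\ell)\ge f(y)+\langle g,y'-y\rangle+\tfrac12|y'-y|^2-\tfrac\alpha4.\tag{13}$$

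*Proof.* Each move gains at least $\max\tilde\psi-\zeta\ge\max\{2\zeta,\frac12\max\psi\}$. By Lemma 4.2, a move from a gap of at least $\Gamma_0$ gains at least $\Gamma_0/6$, and any other move multiplies the gap by at most $5/6$. Every move also multiplies the gap by at most $1-M/(12\Lambda)$. No move is made from a gap below $2\zeta$. This proves both counts.

At termination $\max\psi<4\zeta$. For large $C_0$ we have $12\zeta\le\Gamma_0$, so the final gap is at most $12\zeta$.

Put $\Phi=f+M|\cdot-z|^2$ and $\Phi_\ell=F(\cdot,\ell)+M|\cdot-z|^2$, and let $y^\dagger$ minimize $\Phi$. The proximal map is nonexpansive and fixes $\hat y$, so $|y^\dagger-\hat y|\le|z-\hat y|$. By the minimax theorem, $\Phi(y^\dagger)=\max_{\mathcal C}\Psi_z$. Therefore

$$\Psi_z(\ell)+|y^\dagger-y_z(\ell)|^2\le\Phi_\ell(y^\dagger)\le\Phi(y^\dagger)\le\Psi_z(\ell)+12\zeta.$$

Thus $|y-y^\dagger|\le5\sqrt\zeta$. The Lipschitz bound stated after (12) now gives

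$$f(y)-F(y,\ell)=\Phi(y)-\Phi_\ell(y)\le\Phi(y)-\Phi(y^\dagger)+12\zeta\le\sqrt\zeta\,(N/\epsilon)^{O(1)},$$

with an exponent that does not depend on $C_0$.

Let $r$ be the gradient of $\Phi_\ell$ at $y$ with respect to $\langle\cdot,\cdot\rangle$. Then $|r|\le2(\Lambda+M)\zeta$, and the gradient of $F(\cdot,\ell)$ at $y$ is $g+r$. Hence

$$\begin{aligned}F(y',\ell)&\ge F(y,\ell)+\langle g+r,y'-y\rangle+|y'-y|^2\\&\ge F(y,\ell)+\langle g,y'-y\rangle+\tfrac12|y'-y|^2-\tfrac12|r|^2.\end{aligned}$$

For large $C_0$ the two error terms add up to at most $\alpha/4$, which proves (13). □

### 4.3. *The Statement of the Algorithm*

Let $\bar k=\lceil2\alpha^{-1}\log(3000N)\rceil$. Within a main iteration, each proximal step starts from the multipliers of the preceding one.

**Algorithm 1**

> **Input:** accuracy $0<\epsilon\le1/2$.
> compute $\mu^0\in[\beta,2\beta]$; $\ \mu:=\mu^0$; $\ y_0:=0$;
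> **while** $840N\mu>\epsilon\mu^0$ **do**
> $\quad$ choose $\omega$ satisfying (9); $\ p_0:=0$; $\ \ell^0:=\mathbf 1$;
> $\quad$ **for** $k=1,\ldots,\bar k$ **do**
> $\qquad z_k:=y_{k-1}+\frac{\alpha}{1+2\alpha}\,p_{k-1}$;
> $\qquad (y_k,\ell^k):=\mathrm{Prox}(z_k,\ell^{k-1})$;
> $\qquad p_k:=(y_k-y_{k-1})/\alpha$;
> $\quad$ **end for**
> $\quad y_0:=(y_0+y_{\bar k})/2$; $\ \mu:=\frac34\mu$;
> **end while**
> **return** $y_0$.

**Lemma 4.4.** *A main iteration yields $f(y_{\bar k})\le f^*+1$ and uses $O(N^{1/3}\log^2(N/\epsilon))$ passes.*

*Proof.* Put $g_k=2M(z_k-y_k)$, $v_k=y_k+p_k$ and

$$V_k=f(y_k)-f^*+\tfrac12|v_k-\hat y|^2.$$

By Lemma 4.1, $V_0\le1500N$. The definitions give

$$\alpha g_k=p_{k-1}-(1+2\alpha)p_k=v_{k-1}-v_k-\alpha p_k.\tag{14}$$

Assume that $V_{k-1}\le1500N$. The point $z_k$ lies between $y_{k-1}$ and $v_{k-1}$, so $|z_k-\hat y|^2\le3000N$ and Lemma 4.3 applies. Add (13) at $y'=y_{k-1}$ to $\alpha$ times (13) at $y'=\hat y$, and use $F\le f$. We obtain

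$$(1+\alpha)(f(y_k)-f^*)\le f(y_{k-1})-f^*+\alpha\langle g_k,v_k-\hat y\rangle-\tfrac\alpha2|y_k-\hat y|^2+\tfrac\alpha2.$$

By (14),

$$\begin{aligned}2\alpha\langle g_k,v_k-\hat y\rangle={}&|v_{k-1}-\hat y|^2-|v_k-\hat y|^2-|v_k-v_{k-1}|^2\\&-\alpha\big(|p_k|^2+|v_k-\hat y|^2-|y_k-\hat y|^2\big).\end{aligned}$$

Therefore

$$(1+\alpha)V_k+\tfrac12|v_k-v_{k-1}|^2+\tfrac\alpha2|p_k|^2\le V_{k-1}+\tfrac\alpha2.\tag{15}$$

In particular $V_k-\frac12\le(V_{k-1}-\frac12)/(1+\alpha)$. So $V_k\le1500N$ for all $k$, and $V_{\bar k}\le1$. This proves the first claim.

Summing (15) shows that $\sum_k(|v_k-v_{k-1}|^2+\alpha|p_k|^2)=O(N)$. By (14), it follows that

$$\sum_k\big(\alpha^2|g_k|^2+|p_k-p_{k-1}|^2+\alpha|p_k|^2\big)=O(N).\tag{16}$$

We also have $|p_k|^2\le4V_k=O(N)$.

Let $J_k$ be the increase of $\Psi_{z_k}$ during the $k$-th call. By (13),

$$\Psi_{z_{k+1}}(\ell^k)\ge f(y_k)+\langle g_k,z_{k+1}-y_k\rangle-\frac{|g_k|^2}{4M}-\frac\alpha4.$$

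Evaluating at $y_{k+1}$ gives $\Psi_{z_{k+1}}(\ell^{k+1})\le f(y_{k+1})+|g_{k+1}|^2/(4M)$. Hence

$$J_{k+1}\le f(y_{k+1})-f(y_k)+\frac{|g_k|^2+|g_{k+1}|^2}{4M}+\frac\alpha4-\frac{\alpha\langle g_k,p_k\rangle}{1+2\alpha}.$$

By (14), the last term is controlled through the identity

$$-\alpha\langle g_k,p_k\rangle=\tfrac12\big(|p_k|^2-|p_{k-1}|^2+|p_k-p_{k-1}|^2\big)+2\alpha|p_k|^2.$$

The terms $f(y_{k+1})-f(y_k)$ and $|p_k|^2-|p_{k-1}|^2$ telescope. Since $1/M\le2\alpha^2$ and $\alpha\bar k=O(\log N)$, (16) gives

$$\sum_{k=2}^{\bar k}J_k=O(N).$$

By the first count in Lemma 4.3, the calls with $k\ge2$ use

$$O\big(\kappa N/M+\bar k\log(N/\epsilon)\big)=O\big(N^{1/3}\log^2(N/\epsilon)\big)$$

passes in total. The first call has $z_1=y_0$ and starts with a gap of at most $f(y_0)+U(\omega)/\mu\le(N/\epsilon)^{O(1)}$. By the second count, it uses $O(N^{1/3}\log(N/\epsilon))$ passes. □

### 4.4. *Value for $\delta$*

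For $w^j=\sqrt{\lambda_j}\,e^j$ and $r_c=r_g=0$, system (3) gives $\Delta y=H(\lambda)^{-1}r_b$. A pass therefore takes six rounds of width at most $N$:

- two rounds of products for $H(\omega)z$;
- one system for $y_z(\ell)$;
- two rounds of products for $u$ and $G$;
- one round of $N$ systems with a common scaling for $H_\ell^{-1}G$.

One further round suffices to choose $\omega$, and one to choose $\mu^0$.

The functions $\sigma$, $u$ and $\psi$, the distances $|\cdot|$ and the relative backward error are unaffected when $A$ and $b$ are multiplied by positive scalars and the iterates are rescaled accordingly. To estimate errors we may thus assume $\|A\|=\|b\|=1$, so that $1\le\beta\le\chi$. By (12), the bounds following it, and $|z_k-\hat y|^2\le3000N$, every vector and matrix in the list above has norm at most $(N\chi/\epsilon)^{O(1)}$. This includes the scalings and the inverses $H_\ell^{-1}$.

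A $\delta$-answer changes a product by at most $\delta$ times the norm of its argument. In a system, it changes $H(\lambda)$ by at most $3\delta\max_j\lambda_j$. Each pass begins anew from the stored $z$ and $\ell$ and has depth six. Hence its errors in $y_z(\ell)$, in $u$, in $G^TH_\ell^{-1}G$, and so in $\psi$ on $\mathcal B$, are at most $\delta(N\chi/\epsilon)^{O(1)}$. The same holds for $\beta$ and $\sigma_j(y_0)$. All the accuracy requirements are therefore met when $\delta\le(\epsilon/(N\chi))^{C}$ for a sufficiently large constant $C$.

### 4.5. *Complexity Analysis*

By Lemmas 4.1 and 4.4, the point $y_0$ is $\mu$-centered at the start of every main iteration and at termination. There are $O(\log(N/\epsilon))$ main iterations. At the end,

$$\mathrm{opt}-b^Ty_0\le420N\mu\le\epsilon\mu^0/2\le\epsilon\,\mathrm{opt}.$$

Together with the count in Lemma 4.4, this proves the following result.

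**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Consider a sum-of-norms problem with $N\ge2$ cones of any dimensions, and let $0<\epsilon\le1/2$ and $\delta\le(\epsilon/(N\chi))^C$. For every solver that returns $\delta$-answers, Algorithm 1 finds a dual feasible $y$ with $b^Ty\ge(1-\epsilon)\,\mathrm{opt}$ in*

$$O\big(N^{1/3}\log^3(N/\epsilon)\big)$$

*rounds of width $N$.*

The problems of Section 3 have $\chi\le\sqrt5$, so the two bounds apply to a common class.

**Corollary 4.6.** *Fix $a\ge1$ and $a'\ge C(2a+1)$. Let $N\le q\le N^a$, $N^{-a}\le\epsilon\le1/2$ and $\delta=N^{-a'}$. Consider sum-of-norms problems of unrestricted dimension with $\chi\le N^a$. The optimal worst-case number of rounds of width $q$ for finding a dual feasible solution of relative accuracy $\epsilon$ is $\Omega(N^{1/3}/\log N)$ and $O(N^{1/3}\log^3N)$. This holds both for deterministic and for randomized algorithms, with constants that depend on $a$ and $a'$.*

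## 5. CONCLUDING REMARKS

No choice of feasibility direction, NT scaling, barrier update or centering rule can lower the exponent of $N$ in (1) below $1/3$, as long as the method tolerates backward errors that are inverse polynomial in $N$. This remains true with randomization and with polynomially many systems per round. For sums of norms the exponent $1/3$ is attained, so a larger exponent in this model would require problems outside that class.

The results have three limits. The lower bound uses worst-case errors and a dimension larger than $1/\delta^2$, so it does not cover exact answers. Algorithm 1 reduces the number of rounds and of distinct matrices, but it solves more right-hand sides in total than a feasible short-step IPM. Finally, we have not determined whether about $N^{1/3}$ rounds suffice for every SOCO problem.

## REFERENCES

[1] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry*, 2 (2018) 140–178.

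[2] Alvarez, F., and Attouch, H., "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping", *Set-Valued Analysis*, 9 (2001) 3–11.

[3] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., and Tian, K., "Acceleration with a ball optimization oracle", *Advances in Neural Information Processing Systems*, 33 (2020).

[4] Chin, H.H., Mądry, A., Miller, G.L., and Peng, R., "Runtime guarantees for regression problems", *Proceedings of Innovations in Theoretical Computer Science*, 2013.

[5] Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., and Teng, S.-H., "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs", *Proceedings of the ACM Symposium on Theory of Computing*, 2011.

[6] Dereziński, M., Epperly, E.N., and Meyer, R.A., "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842, 2026.

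[7] Diakonikolas, J., and Kornowski, G., "Nearly-tight oracle complexity of packing and covering linear programs", arXiv:2611.30805, 2026.

[8] Güler, O., "New proximal point algorithms for convex minimization", *SIAM Journal on Optimization*, 2 (1992) 649–664.

[9] Kheirfam, B., "New complexity analysis of full Nesterov-Todd step infeasible interior point method for second-order cone optimization", *Yugoslav Journal of Operations Research*, 28 (2018) 21–38.

[10] Nemirovski, A., "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity*, 10 (1994) 451–463.

[11] Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] Nesterov, Y.E., and Todd, M.J., "Primal-dual interior-point methods for self-scaled cones", *SIAM Journal on Optimization*, 8 (1998) 324–364.

[13] Rigal, J.L., and Gaches, J., "On the compatibility of a given solution with the data of a linear system", *Journal of the ACM*, 14 (1967) 543–548.

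[14] Roos, C., "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization", *SIAM Journal on Optimization*, 16 (2006) 1110–1136.

[15] Todd, M.J., and Ye, Y., "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research*, 62 (1996) 233–252.

[16] Wilson, A.C., Recht, B., and Jordan, M.I., "A Lyapunov analysis of accelerated methods in optimization", *Journal of Machine Learning Research*, 22 (2021).

[17] Woodworth, B., and Srebro, N., "Tight complexity bounds for optimizing composite objectives", *Advances in Neural Information Processing Systems*, 29 (2016).

[18] Xue, G., and Ye, Y., "An efficient algorithm for minimizing a sum of Euclidean norms with applications", *SIAM Journal on Optimization*, 7 (1997) 1017–1036.

[19] Zangiabadi, M., Gu, G., and Roos, C., "A full Nesterov-Todd step infeasible interior-point method for second-order cone optimization", *Journal of Optimization Theory and Applications*, 158 (2013) 816–858.
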